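# Model Reuse from Average Guarantees and Spherical Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

MoreBoost (Ding and Zhou, 2020) assumes that a model is accurate at every instance accepted by its reusability indicator. We ask what can be guaranteed when each model has error $\epsilon$ only on average over those instances. MoreBoost can then fail on almost all of the target data. We give a minimax optimal reuse rule, and show that for every class of indicators the worst-case amplification of $\epsilon$ lies between a combinatorial parameter, the *flower number*, and twice that parameter. Our main result determines this parameter exactly for Euclidean balls. In every dimension and for every choice of margins, it is the size of an optimal spherical code. This yields a sharp threshold: when each accepted region is a $q$-fold enlargement of a ball containing the data, reuse has a dimension-free guarantee if and only if $q>\sqrt5$. It also determines the best weak-type constant of the modified uncentered maximal operator within a factor of two in all dimensions, and within an additive constant in the plane.

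## 1. Introduction

In the learnware paradigm (Zhou, 2016), a user solves a task with pre-trained models whose training data are unavailable, guided by specifications attached to the models. Ding and Zhou (2020) take the specification to be a *reusability indicator*, which accepts or rejects each instance. Their MoreBoost algorithm selects models until the accepted regions cover the target data. Their analysis assumes a small error probability at each accepted instance.

A validation set supports a weaker statement, namely that the error is small on average over the accepted region. The difference matters when regions overlap. Many models can earn their accuracy on the same easy instances, while each is wrong wherever it is the only model available. This raises our question: *by what factor can reuse amplify the average errors of the individual models, and how does this factor depend on the shape of the indicators?*

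Two lines of work come close. Balsubramani and Freund (2015) solve the aggregation game for a given pool of abstaining binary classifiers. In harmonic analysis, overlap problems for balls were solved exactly in the centered case by Aldaz (2018), and up to dimension-dependent factors in the uncentered case by Mukherjee (2026). Dependence on the dimension is essential here, since indicators often operate in large feature spaces.

Section 2 sets up the problem. Section 3 gives an optimal reuse rule and shows that MoreBoost can be far from it. Section 4 contains the main results: the characterization by flowers, the exact identity with spherical codes, and the threshold $\sqrt5$. All proofs are in Appendix A.

We write $[K]=\{1,\dots,K\}$ and $a_+=\max\{a,0\}$. The closed ball with center $v$ and radius $r>0$ is $B(v,r)$, and $qB$ is the concentric $q$-fold dilate of $B$.

## 2. Model Reuse Protocol with Average Guarantees

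Let $\mathcal X$ be the input space and $f^*:\mathcal X\to[L]$ the unknown labeling function, with $L\ge2$.

**Each of $K$ providers supplies a model and a specification.** The model $f_k$ comes with an indicator $h_k:\mathcal X\to\{0,1\}$, whose *region* is $R_k=\{h_k=1\}$. An indicator usually thresholds a score, and stricter thresholds give smaller sets. We therefore let a specification be a triple $(C_k,G_k,R_k)$ of nonempty sets with $C_k,G_k\subseteq R_k$. The *core* $C_k$ consists of the instances accepted with a margin. The *bulk* $G_k$ is the set against whose mass the error is measured.

**The user holds unlabeled data.** These form a finite set $\mathcal U$ with a probability distribution $\mu$, for example the uniform one. As in Ding and Zhou (2020), predictions may be random. We allow them to be dependent across models.

**Assumption 1 (Average reusability).** For every $k\in[K]$,
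$$\sum_{x\in\mathcal U\cap R_k}\mu(x)\Pr[f_k(x)\ne f^*(x)]\le\epsilon\,\mu(G_k).$$

The basic case is $G_k=R_k$, where the assumption says that the conditional error on the region is at most $\epsilon$. For a smaller bulk, it holds whenever the conditional error is at most $\beta\epsilon$ and $\mu(G_k)\ge\beta\mu(R_k)$. The user can check the last condition without labels.

The learner sees $\mu$, $\epsilon$, the specifications and all predictions, and outputs a possibly random classifier $F$. The indicators are noise-free, so rectification queries reveal nothing. We count the error on the covered instances $\Omega=\mathcal U\cap\bigcup_kC_k$:
$$\operatorname{err}(F)=\sum_{x\in\Omega}\mu(x)\Pr[F(x)\ne f^*(x)].$$
This is the total error when the cores cover the data.

For given specifications, $\mu$ and $\epsilon$, let $V$ be the minimax error. The minimum is over learners, and the maximum is over $f^*$ and models satisfying Assumption 1. The *amplification factor* of a class $\mathcal H$ of specifications is
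$$\kappa(\mathcal H)=\sup V/\epsilon,$$
where the supremum is over finite pools from $\mathcal H$, finitely supported $\mu$, and $\epsilon>0$.

## 3. Model Reuse by Weighted Routing

A model with a heavy bulk is allowed many mistakes, however few instances are sent to it. Algorithm 1 charges each model for that whole allowance.

**Algorithm 1** CoverRoute

1. For $\lambda\in\mathbb R_{\ge0}^K$, write $\Lambda(x)=\sum_k\lambda_kh_k(x)$. Solve the linear program
$$\min_{\lambda\ge0}\ \epsilon\sum_k\lambda_k\mu(G_k)+\Big(1-\frac1L\Big)\sum_{x\in\Omega}\mu(x)\,(1-\Lambda(x))_+.\tag{1}$$
2. On instance $x$, predict $f_k(x)$ with probability $\lambda_kh_k(x)/\max\{1,\Lambda(x)\}$.
3. With the remaining probability, predict a uniformly random label.

**Theorem 1** *The minimax error $V$ equals the value of (1), and CoverRoute attains it.*

Thus comparing the predictions of different models brings no worst-case improvement. MoreBoost prefers regions of large weight, and under average guarantees this preference can be very costly.

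**Theorem 2** *For all $\epsilon,\delta\in(0,1)$ there is a pool with the following properties. Its regions are discs in the plane, $G_k=R_k$, the distribution $\mu$ is uniform, and every instance is the center of some disc. Assumption 1 holds and $V\le\epsilon$. Yet for every finite update parameter $\eta$ and every number of iterations, MoreBoost casts no correct vote on at least a $1-\delta$ fraction of the instances.*

## 4. Amplification of Local Errors

We now bound $V$ independently of the number of models and of the target distribution. We first identify the obstruction for arbitrary indicators, and then compute its size for balls.

### 4.1. Risk of Overlapping Regions

Specifications $(C_i,G_i,R_i)$, $i\in[n]$, form a *flower* if there are points $o,x_1,\dots,x_n$ such that
$$o\in G_i,\qquad x_i\in C_i,\qquad x_j\notin R_i\quad(j\ne i).$$
The *flower number* $\Phi(\mathcal H)$ is the supremum of the sizes of flowers in $\mathcal H$. In a flower, the mass at $o$ raises the error allowance of all $n$ models, and model $i$ can spend its allowance at $x_i$. Up to a factor of two, this is the only obstruction.

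**Theorem 3** *For every class $\mathcal H$,*
$$\Phi(\mathcal H)\le\kappa(\mathcal H)\le2\Phi(\mathcal H).$$
*Moreover, for every $\epsilon>0$, a flower of size $n$ admits a distribution with $V\ge n\epsilon/(1+2n\epsilon)$. The constant $2$ cannot be lowered for general classes.*

If $\Phi(\mathcal H)=\infty$, then no positive $\epsilon$ guarantees an error bounded below $1/2$. Axis-parallel boxes, which arise from tree-based indicators, are an example already in the plane. Fix any $q\ge1$ and $a>q+1$. Let $C_i=G_i=[0,2a^i]\times[0,2a^{-i}]$, and let $R_i$ be its concentric $q$-fold dilate. The origin and the centers $(a^i,a^{-i})$ give flowers of every size.

### 4.2. Ball Indicators and Spherical Codes

Distance-based indicators, such as support vector data description (Tax and Duin, 2004), accept a ball in a feature space. For $0\le\rho<1$ and $0<\sigma\le1$, let $\mathcal B_d(\rho,\sigma)$ be the class of specifications $(\rho B,\sigma B,B)$ with $B$ a closed ball in $\mathbb R^d$. Centers and radii are unrestricted.

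Let $A_d(c)$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise inner products are strictly less than $c$.

**Theorem 4** *For all $d\ge1$, $0\le\rho<1$ and $0<\sigma\le1$,*
$$\Phi(\mathcal B_d(\rho,\sigma))=A_d(c),\qquad c=\frac{\sigma^2+(\sigma+\rho)^2-1}{2\sigma(\sigma+\rho)}.\tag{2}$$
*Consequently $A_d(c)\le\kappa(\mathcal B_d(\rho,\sigma))\le2A_d(c)$.*

The lower bound uses equal balls, with $o$, the center and $x_i$ on a line. The content of the theorem is that unequal radii and sideways displacements never allow even one additional ball. To prove this, we shrink each ball toward its point $x_i$, and then bisect the angle at $o$ between $x_i$ and the new center. These bisectors form a spherical code with exactly the required separation.

In the basic case $\sigma=1$, formula (2) gives $c=(1+\rho)/2$. In the plane we can then replace the factor of two by an additive one.

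**Theorem 5** *Let $\varphi=\arccos\frac{1+\rho}2$. Then*
$$\lceil2\pi/\varphi\rceil-1\le\kappa(\mathcal B_2(\rho,1))\le2\pi/\varphi.$$

In high dimension, the sign of $c$ decides whether reliable reuse is possible.

**Corollary 6** *With $c$ as in (2), the flower number of $\mathcal B_d(\rho,\sigma)$ is*

- *$\min\{d+1,\lceil1/|c|\rceil\}$ if $c<0$;*
- *$d+1$ if $c=0$;*
- *at least $(1-c^2)^{-(d-1)/2}$ if $c>0$.*

*In an infinite-dimensional Hilbert space, the amplification factor is finite if and only if $\sigma^2+(\sigma+\rho)^2<1$.*

Suppose that core and bulk are the same ball and that the region is its $q$-fold dilate. Then $\rho=\sigma=1/q$ and $c=(5-q^2)/4$. For $q>\sqrt5$, CoverRoute has error at most
$$2\left\lceil\frac4{q^2-5}\right\rceil\epsilon$$
in any shared Hilbert feature space, for any number of models. The amplification factor is linear in the dimension at $q=\sqrt5$, and exponential for $1<q<\sqrt5$.

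### 4.3. The Modified Maximal Operator

For $q>1$ and a Radon measure $\mu$ on $\mathbb R^d$, define
$$M_qf(x)=\sup_{B\ni x}\frac1{\mu(qB)}\int_B|f|\,d\mu,$$
where $B$ ranges over open balls and $0/0=0$. Let $W_d(q)$ be the least constant such that $\mu\{M_qf>a\}\le W_d(q)\|f\|_{L^1(\mu)}/a$ for all $\mu$, $f$ and $a>0$. Mukherjee (2026) showed that its order in fixed dimension is $(q-1)^{-(d-1)/2}$ as $q\downarrow1$. We determine it within a universal factor for all $d$ and $q$.

**Corollary 7** *For all $d\ge1$ and $q>1$,*
$$A_d\Big(\frac{5-q^2}4\Big)\le W_d(q)\le2A_d\Big(\frac{5-q^2}4\Big).$$
*Hence $\sup_dW_d(q)<\infty$ if and only if $q>\sqrt5$. In the plane, $W_2(q)=2\pi/\sqrt{q-1}+O(1)$.*

## 5. Related Work

The protocol and MoreBoost are due to Ding and Zhou (2020). Balsubramani and Freund (2015) impose average constraints on abstaining binary classifiers and solve the resulting game for a fixed matrix of predictions. Theorem 1 uses the same duality idea, with the worst case also taken over predictions, and serves here as a preliminary step.

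Harutyunyan et al. (2018) proved that the fractional domination number of a digraph is at most twice its independence number, and that this is sharp. Theorem 3 rests on a local version of that fact, in which one weighting must work at all points $o$ simultaneously.

The case $\rho=0$, $\sigma=1$ of Theorem 4 is the known equality between the Besicovitch constant and the strict kissing number. Aldaz (2018) shows that this number is also the best uniform weak-type constant of the centered maximal operator. Modified maximal operators appear in Nazarov et al. (1998) and Tolsa (2001), and Sawano (2005) showed that the critical dilation in general metric spaces is $3$. The closest result to Corollary 7 is that of Mukherjee (2026), who also proves a sharp covering theorem and settles a conjecture of Hagelstein and Parissis (2014) on the related overlap problem for Lebesgue measure. Our bisectors were suggested by the practice of adding a normal vector to a position vector in convex approximation (Dudley, 1974; Bronshtein and Ivanov, 1975).

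## 6. Examples

Table 1 lists exact flower numbers for $\rho=\sigma=1/q$. The first five rows follow from Corollary 6. The last uses the strict kissing numbers $5$ and $12$ (see Aldaz, 2018).

**Table 1:** Flower numbers. The amplification factor lies between the entry and twice the entry.

| Dilation $q$ | $d=2$ | $d=3$ | Hilbert space |
|---|---|---|---|
| $3$ | 1 | 1 | 1 |
| $\sqrt7$ | 2 | 2 | 2 |
| $2.5$ | 3 | 4 | 4 |
| $2.3$ | 3 | 4 | 14 |
| $\sqrt5$ | 3 | 4 | $\infty$ |
| $\sqrt3$ | 5 | 12 | $\infty$ |

## 7. Conclusion

Under average guarantees, the reliability of model reuse is governed by the flower number of the indicators. For balls this number is exactly the size of an optimal spherical code, which gives the threshold $\sqrt5$ for dimension-free reuse. We leave open whether the amplification factor for balls always equals the flower number.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

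**Proof** The error probability of CoverRoute at $x$ is at most
$$\sum_k\lambda_kh_k(x)\Pr[f_k(x)\ne f^*(x)]+(1-1/L)(1-\Lambda(x))_+.$$
Summing over $\Omega$ and applying Assumption 1 bounds its error by (1).

By linear programming duality, the value of (1) is
$$\max\Big\{\sum_{x\in\Omega}\mu(x)e(x)\ :\ 0\le e\le1-\tfrac1L,\ \ \sum_{x\in\Omega\cap R_k}\mu(x)e(x)\le\epsilon\mu(G_k)\ \text{for all }k\Big\}.\tag{3}$$
Take a maximizer and set $e=0$ outside $\Omega$. Given $f^*$, let all models output the same label $g(x)$. Independently for each $x\in\mathcal U$, this label is correct with probability $1-e(x)$ and is otherwise uniform among the wrong labels. Assumption 1 holds for every $f^*$.

Now draw $f^*$ uniformly on $\mathcal U$. Given all predictions, the label $g(x)$ has posterior probability $1-e(x)$, and each other label has probability $e(x)/(L-1)\le1-e(x)$. Every learner therefore errs at $x$ with probability at least $e(x)$. Its error is at least (3) for some fixed $f^*$. ∎

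### A.2. Proof of Theorem 2

**Proof** Take distinct unit vectors $u_1,\dots,u_n$ and let $x_i=2u_i$. For small $a>0$, the disc $R_i=B(u_i,1+a)$ contains $x_i$ and no other $x_j$. Let $\mathcal U$ consist of the $x_i$ and $n_0=\lceil1/\epsilon\rceil$ points of $B(0,a)$. Model $i$ is wrong only at $x_i$, so its conditional error is $1/(n_0+1)\le\epsilon$.

For each instance, add a perfect model whose region is a disc centered there and containing no other instance. Giving weight one to these small discs in (1) shows that $V\le\epsilon$.

MoreBoost selects a region of largest weight, and all instance weights remain positive when $\eta$ is finite. On $\mathcal U$, every small disc is a proper subset of some $R_i$, so it is never selected. Hence $x_i$ can receive votes only from model $i$. Choose $n$ with $n/(n+n_0)\ge1-\delta$. ∎

### A.3. Proof of Theorem 3

We use two classical results. Every finite symmetric two-player game has a symmetric equilibrium (Nash, 1951). If a graph has edge set $E$ and independence number at most $\Phi$, then for all nonnegative vertex weights $z$,
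$$\sum_iz_i^2+2\sum_{\{i,j\}\in E}z_iz_j\ge\frac1\Phi\Big(\sum_iz_i\Big)^2$$
(Motzkin and Straus, 1965).

**Lemma 8** *Every finite pool from $\mathcal H$ has weights $\lambda\ge0$ such that $\sum_k\lambda_k\mathbf 1_{R_k}\ge1$ on $\bigcup_kC_k$ and $\sum_k\lambda_k\mathbf 1_{G_k}\le2\Phi(\mathcal H)$ everywhere.*

**Proof** The vector $(h_1,\dots,h_K)$ takes finitely many values on $\bigcup_kC_k$. Choose a representative $x_i$ of each value and an index $k(i)$ with $x_i\in C_{k(i)}$. Put $T_{ij}=h_{k(j)}(x_i)$, so that $T_{ii}=1$.

Consider the symmetric game in which playing $i$ against $j$ costs $T_{ij}$. A symmetric equilibrium $\pi$ with cost $a$ satisfies $(T\pi)_i\ge a$, with equality when $\pi_i>0$. Since $T_{ii}=1$, we have $a>0$. Thus $z=\pi/a$ satisfies
$$Tz\ge1,\qquad(Tz)_i=1\ \text{ whenever }z_i>0.\tag{4}$$
Set $\lambda_k=\sum_{i:k(i)=k}z_i$. The first claim follows from (4).

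Fix a point $o$, and let $I=\{i:z_i>0,\ o\in G_{k(i)}\}$ and $Z=\sum_{i\in I}z_i=\sum_k\lambda_k\mathbf 1_{G_k}(o)$. Join distinct $i,j\in I$ by an edge if $T_{ij}+T_{ji}\ge1$. Every independent set of this graph gives a flower. Therefore
$$Z=\sum_{i\in I}z_i(Tz)_i\ge\sum_{i\in I}z_i^2+\sum_{\{i,j\}\in E}z_iz_j\ge\frac{Z^2}{2\Phi(\mathcal H)}.\qquad∎$$

**Proof of Theorem 3** Substituting these weights in (1) gives $V\le2\Phi(\mathcal H)\epsilon$.

Given a flower of size $n$, let $p=2n\epsilon/(1+2n\epsilon)$. Put mass $1-p$ at $o$ and $p/n$ at each $x_i$, and set $e(x_i)=1/2$ and $e(o)=0$. This is feasible in (3), because $p/(2n)=\epsilon(1-p)$. Hence $V\ge p/2$. The points are distinct unless $n=1$ and $x_1=o$, in which case we take $e(o)=p/2$ instead. Letting $\epsilon\to0$ gives $\kappa(\mathcal H)\ge n$.

For sharpness, let $\mathcal X=\mathbb Z_{2n+1}\cup\{o\}$, $C_i=\{i\}$ and $G_i=R_i=\{o,i,i+1,\dots,i+n\}$. Of any two residues, one lies in the region of the other, so $\Phi=1$. Put mass $1-p$ at $o$, spread mass $p$ uniformly on the residues, and set $e=1/2$ on the residues. This is feasible when $(n+1)p/(4n+2)=\epsilon(1-p)$. Letting $\epsilon\to0$ gives $\kappa\ge(2n+1)/(n+1)$, which tends to $2$. ∎

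### A.4. Proof of Theorem 4

Write
$$\ell_0=\sigma+\rho,\qquad\delta_0=1-c=\frac{1-\rho^2}{2\sigma\ell_0}.$$
Call $(x,v,r)$ *normalized* if $x\ne0$, $r>0$, $|x-v|\le\rho r$, $|v|=\sigma r$ and $\langle x,v\rangle\ge0$. Its *bisector* is the unit vector in the direction of $x/|x|+v/|v|$.

**Lemma 9** *If $0\in\sigma B$ and $0\ne x\in\rho B$, there is a normalized triple $(x,v,r)$ with $B(v,r)\subseteq B$.*

**Proof** Let $B=B(v_1,r_1)$, and put $v_t=x+t(v_1-x)$ and $r_t=tr_1$. For $0<t\le1$ we have $B(v_t,r_t)\subseteq B$ and $|x-v_t|\le\rho r_t$. The polynomial $P(t)=|v_t|^2-\sigma^2r_t^2$ satisfies $P(0)>0\ge P(1)$. At its first positive zero,
$$0\ge tP'(t)=2\langle v_t,v_t-x\rangle-2\sigma^2r_t^2=-2\langle v_t,x\rangle.\qquad∎$$

The next lemma is the main step.

**Lemma 10** *Let $(x_i,v_i,r_i)$, $i=1,2$, be normalized triples with bisectors $w_i$. If $x_2\notin B(v_1,r_1)$ and $x_1\notin B(v_2,r_2)$, then $\langle w_1,w_2\rangle<c$.*

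**Proof** Let $\varphi\in[0,\pi]$ be the angle between the bisectors and let $\delta=1-\cos\varphi$. Suppose for contradiction that $\delta\le\delta_0$. Put $u_i=x_i/|x_i|$, $n_i=v_i/|v_i|$ and $\ell_i=|x_i|/r_i$. Let $\theta_i\in[0,\pi/2]$ be the angle between $u_i$ and $n_i$.

*Step 1: averaging the two angles.* The core condition reads $\ell_i^2-2\sigma\ell_i\cos\theta_i+\sigma^2\le\rho^2$. Hence $\sigma\sin\theta_i\le\rho$ and $0<\ell_i\le J(\theta_i)$, where
$$J(\theta)=\sigma\cos\theta+\sqrt{\rho^2-\sigma^2\sin^2\theta}.$$
The function $J$ is nonincreasing, so it is positive between $\theta_1$ and $\theta_2$. It is also log-concave there, because
$$(\log J)'(\theta)=-\frac{\sigma\sin\theta}{\sqrt{\rho^2-\sigma^2\sin^2\theta}}$$
is nonincreasing. Put $\bar\theta=(\theta_1+\theta_2)/2$, $\ell=J(\bar\theta)$ and $m=\cos\bar\theta\in[0,1]$. Then
$$\ell_1\ell_2\le\ell^2,\qquad0<\ell\le\ell_0,\qquad m=\frac{\ell^2+\sigma^2-\rho^2}{2\sigma\ell}.$$
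Define
$$s=\frac{\ell^2-(1-\sigma^2)}{2\sigma\ell},\qquad s'=\frac{\ell^2+(1-\sigma^2)}{2\sigma\ell}.$$
Direct calculation gives
$$m-s=\frac{\delta_0\ell_0}{\ell}\ge\frac{\delta\ell_0}\ell\ge\delta,\qquad\frac{\ell_0}\ell-m=\frac{\ell_0^2-\ell^2}{2\sigma\ell},\tag{5}$$
and
$$1-m^2=\frac{(\ell_0^2-\ell^2)\big(\ell^2-(\sigma-\rho)^2\big)}{4\sigma^2\ell^2}\le\frac{\ell_0^2-\ell^2}{4\sigma^2}.\tag{6}$$

*Step 2: eliminating the radii.* Define $S,X$ by $\langle u_2,n_1\rangle=S+X$ and $\langle u_1,n_2\rangle=S-X$. The function $\psi(p)=(p-(1-\sigma^2)/p)/(2\sigma)$ is increasing for $p>0$. The two exclusions in the hypothesis say that
$$S+X<\psi(|x_2|/r_1),\qquad S-X<\psi(|x_1|/r_2).$$
The two arguments of $\psi$ have product $\ell_1\ell_2\le\ell^2$. If the first is $\ell e^\zeta$, the second is therefore at most $\ell e^{-\zeta}$. Since $\psi(\ell e^{\pm\zeta})=s\cosh\zeta\pm s'\sinh\zeta$, we obtain
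$$S+|X-s'\sinh\zeta|<s\cosh\zeta.$$
If $s\le0$, this gives
$$S<s.\tag{7}$$
If $s>0$, then $s\le s'$, so the function $a\mapsto s\sqrt{1+(a/s')^2}$ is $1$-Lipschitz. Its value at $a=s'\sinh\zeta$ is $s\cosh\zeta$. Comparing with its value at $a=X$ and using $s'\ge\ell/(2\sigma)$, we get
$$S<s\sqrt{1+(X/s')^2}\le s+\frac{X^2}{2s'}\le s+\frac\sigma\ell X^2.\tag{8}$$

*Step 3: using the angle between the bisectors.* Write $u_i=\alpha_iw_i+D_i$ and $n_i=\alpha_iw_i-D_i$, where $\alpha_i=\cos(\theta_i/2)$, $D_i\perp w_i$ and $|D_i|=\sin(\theta_i/2)$. Choose a plane through the origin containing both bisectors, enlarging the space if $d=1$. Give it coordinates with $w_1=(1,0)$ and $w_2=(\cos\varphi,\sin\varphi)$. Then
$$D_1=b_1(0,1)+D_1',\qquad D_2=b_2(-\sin\varphi,\cos\varphi)+D_2',$$
with $D_1',D_2'$ orthogonal to the plane. Put
$$M=\alpha_1\alpha_2-b_1b_2,\quad Y=\alpha_1b_2+\alpha_2b_1,\quad g=\langle D_1',D_2'\rangle,\quad\nu=M-g.$$
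Expanding the inner products gives
$$S=M\cos\varphi-g=\nu-\delta M,\qquad X=-Y\sin\varphi.$$
By Cauchy–Schwarz and the addition formulas,
$$\nu\ge\alpha_1\alpha_2-|D_1||D_2|=m,\qquad|Y|\le\alpha_1|D_2|+\alpha_2|D_1|=\sqrt{1-m^2}.$$
Moreover,
$$M^2+Y^2=(\alpha_1^2+b_1^2)(\alpha_2^2+b_2^2)=(1-|D_1'|^2)(1-|D_2'|^2)\le(1-|D_1'||D_2'|)^2.\tag{9}$$
In particular $M\le1$, so $S\ge m-\delta\ge s$ by (5). This contradicts (7) when $s\le0$.

*Step 4: the case $s>0$.* Here $\delta\le m-s<1$. The right side of (9) is at most $(1-g)^2=(1+\nu-M)^2$. Thus $Y^2\le(1+\nu)(1+\nu-2M)$, which gives
$$S\ge\nu-\frac{\delta(1+\nu)}2+\frac{\delta Y^2}{2(1+\nu)}.$$
For $\nu\ge0$, the derivative of the right side in $\nu$ is at least $1-\delta>0$. We may therefore replace $\nu$ by $m$. Writing $Y^2=y(1-m^2)$ with $y\in[0,1]$, we obtain
$$S-s\ge y\,(m-s-\delta m)+(1-y)\Big(m-s-\frac{\delta(1+m)}2\Big).$$
The last bracket is nonnegative by (5). Applying (5), then (6), and then $\sin^2\varphi\le2\delta$, we conclude that
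$$S-s\ge y\delta\,\frac{\ell_0^2-\ell^2}{2\sigma\ell}\ge\frac\sigma\ell\cdot2\delta\,y(1-m^2)\ge\frac\sigma\ell X^2.$$
This contradicts (8). ∎

**Proof of Theorem 4** Take a flower of size $n\ge2$ and translate it so that $o=0$. No $x_i$ equals $0$, since $0$ lies in every region. Shrink each ball by Lemma 9, which preserves all exclusions. By Lemma 10, the $n$ bisectors have pairwise inner products less than $c$. Hence $n\le A_d(c)$.

Conversely, let $u_1,\dots,u_n$ be unit vectors with pairwise inner products less than $c$. Take $B_i=B(\sigma u_i,1)$, $x_i=\ell_0u_i$ and $o=0$. Then $o\in\sigma B_i$ and $x_i\in\rho B_i$. For $j\ne i$,
$$|x_j-\sigma u_i|^2>\ell_0^2+\sigma^2-2\sigma\ell_0c=1.$$
So these balls form a flower. The bounds on $\kappa$ follow from Theorem 3. ∎

The lower bound on $\kappa$ persists if the cores must cover all of the data. Adding a small ball centered at $o$ leaves the solution of (3) used in Section A.3 feasible.

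### A.5. Proof of Theorem 5

**Proof** The lower bound follows from Theorem 4 and $A_2(\cos\varphi)=\lceil2\pi/\varphi\rceil-1$. For the upper bound, use $z$, $I$ and $Z$ from the proof of Lemma 8, with $o=0$. It suffices to show that $Z\le2\pi/\varphi$.

If $x_i=0$ for some $i\in I$, then $Z\le(Tz)_i=1$. Otherwise, apply Lemma 9 to obtain a normalized triple $(x_i,v_i,r_i)$ for each $i\in I$. Let $x_i$ and $v_i$ have polar angles $\omega_i+\theta_i/2$ and $\omega_i-\theta_i/2$, with $|\theta_i|\le\pi/2$. Put $\ell_i=|x_i|/r_i\le1+\rho$. The core condition gives $\cos\theta_i\ge\ell_i/2+(1-\rho^2)/(2\ell_i)$, so
$$\cos^2\theta_i-\frac{\ell_i^2}4\ge\frac{1-\rho^2}2+\frac{(1-\rho)^2}4=\sin^2\varphi.$$
In particular, $|\theta_i|+\varphi<\pi/2$.

Fix a direction $\omega$, and let $I_\omega$ consist of those $i\in I$ for which $\omega_i$ is within angle $\varphi/2$ of $\omega$. For $i\in I_\omega$, let $\gamma_i$ and $\gamma_i'$ be the signed angles from $\omega$ to $x_i$ and to $v_i$. Both lie in $(-\pi/4,\pi/4)$. The identity $\cos2a\cos2b=\cos^2(a-b)-\sin^2(a+b)$ gives
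$$\cos2\gamma_i\cos2\gamma_i'\ge\cos^2\theta_i-\sin^2\varphi\ge\ell_i^2/4.$$
If $I_\omega$ is nonempty, choose $j\in I_\omega$ maximizing $\sqrt{\cos2\gamma_j}/|x_j|$. By the same identity, every $i\in I_\omega$ satisfies
$$\cos(\gamma_j-\gamma_i')\ge\sqrt{\cos2\gamma_j\cos2\gamma_i'}\ge\frac{|x_j|}{|x_i|}\cdot\frac{\ell_i}2=\frac{|x_j|}{2r_i}.$$
Since $|v_i|=r_i$, this says that $x_j\in B(v_i,r_i)\subseteq R_{k(i)}$. Hence $\sum_{i\in I_\omega}z_i\le(Tz)_j=1$ by (4). Integrating over $\omega$ gives $\varphi Z\le2\pi$. ∎

### A.6. Proofs of Corollaries 6 and 7

**Proof of Corollary 6** By Theorem 4, it remains to recall the standard estimates of $A_d(c)$. At most $d+1$ vectors in $\mathbb R^d$ have pairwise negative inner products (Rankin, 1955). If $c<0$, a code of size $n\ge2$ also satisfies $0\le|\sum_iu_i|^2<n+n(n-1)c$, so $n\le\lceil1/|c|\rceil$. Regular simplices attain these bounds.

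If $c>0$, the caps $\{u:\langle u,u_i\rangle\ge c\}$ around a maximal code cover the unit sphere. Each cap lies in a ball of radius $\sqrt{1-c^2}$. By monotonicity of surface area for convex bodies, it occupies at most a fraction $(1-c^2)^{(d-1)/2}$ of the sphere. This gives the third case.

In a Hilbert space, the points and centers of a flower lie in a finite-dimensional subspace. The flower number is therefore $\sup_dA_d(c)$, and Theorem 3 applies. ∎

**Proof of Corollary 7** Let $A=A_d((5-q^2)/4)$, and let $E$ be a compact subset of the open set $\{M_qf>a\}$. Finitely many open balls with $\int_B|f|\,d\mu>a\mu(qB)$ cover $E$. Slightly smaller closed balls $B_k$ still cover $E$ and satisfy this inequality. Apply Lemma 8 and Theorem 4 to the specifications $(B_k,B_k,qB_k)$. Then
$$\mu(E)\le\sum_k\lambda_k\mu(qB_k)\le\frac1a\int|f|\sum_k\lambda_k\mathbf 1_{B_k}\,d\mu\le\frac{2A}a\|f\|_{L^1(\mu)}.$$
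Inner regularity gives the upper bound.

For the lower bound, take the flower of size $A$ constructed in Theorem 4. Enlarge its cores slightly to open balls, keeping the strict exclusions for their $q$-fold dilates. Put mass $t$ at $o$ and mass $1$ at each $x_i$, and let $f=\mathbf 1_{\{o\}}/t$. Then $\|f\|_{L^1(\mu)}=1$ and $M_qf(x_i)\ge1/(1+t)$ for all $i$. Letting $t\to0$ gives $W_d(q)\ge A$. The threshold follows from Corollary 6.

In the plane, use instead the weights of Section A.5 for the specifications $(B_k,qB_k,qB_k)$. For $1<q<3$ this gives
$$\frac{2\pi}{\arccos\frac{5-q^2}4}-1\le W_2(q)\le\frac{2\pi}{\arccos\frac{q+1}{2q}}.$$
As $q\downarrow1$, both denominators equal $\sqrt{q-1}\,(1+O(q-1))$. For $q$ bounded away from $1$, the bound $W_2(q)\le2A$ is $O(1)$. ∎
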